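# GUARD VECTORS AND PRECONDITIONING IN TRACE-PENALTY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block eigensolvers carry a few extra vectors so that the wanted eigenvectors do not feel a small gap $\lambda_{k+1}-\lambda_k$ at the edge of the block. We ask whether these guard vectors still work in trace-penalty minimization, whose iteration contains no Rayleigh-Ritz (RR) step. Near the solution set they do work without a preconditioner, but a generic preconditioner cancels their effect. For every nondegenerate orthogonally invariant model with $2\le k\le n/2$ and $\lambda_k<\lambda_{k+1}$, and for almost every preconditioner, all $k$ eigenvectors converge at the same asymptotic rate whenever the gradient method converges with step sizes bounded above and below. When a single gap at the edge is allowed to close, the worst-case error of a well-separated eigenvector after $j$ stable steps has exact order $1/j$, for generic preconditioners and an open set of starting points. The slowdown survives sufficiently infrequent RR restarts. For the trace-penalty model, examples with nearly exact preconditioners and block size $j+2$ force a relative error of order at least $j^{-2}$ on all methods that combine preconditioned gradients with bounded scalar coefficients. Finally, we prove that projecting the preconditioner restores linear convergence without RR steps, on a sublevel set and at a rate that are independent of the edge gap and of $\lambda_n$.

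**Key words.** eigenvalue computation, trace-penalty minimization, preconditioning, cluster robustness

**AMS subject classification.** 65F15, 65F08, 65K05

## 1. Introduction.

Large symmetric eigenvalue problems tend to have crowded spectra, and the last wanted eigenvalue is rarely well separated from the next. The usual remedy is to iterate on a block of $k$ vectors, with $k$ somewhat larger than the number wanted. In subspace iteration the $i$-th eigenvector then converges at a rate set by the distance from $\lambda_i$ to $\lambda_{k+1}$, however slowly the extra *guard vectors* converge [10]. This property is called cluster robustness. Under various hypotheses it has also been proved for preconditioned block methods that perform a Rayleigh-Ritz (RR) step in every iteration [1, 9, 14, 15].

RR steps scale poorly on parallel computers. To avoid them, Wen, Yang, Liu and Zhang [13] compute the lowest eigenspace of $A=A^T\in\mathbb R^{n\times n}$ by solving

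$$\min_{X\in\mathbb R^{n\times k}} f_\mu(X):=\frac12\operatorname{tr}(X^TAX)+\frac\mu4\|X^TX-I\|_F^2,\qquad \mu>\max(0,\lambda_k). \tag{1.1}$$

Their solver EigPen pads the block by ten percent. They also propose the preconditioned iteration

$$X^{j+1}=X^j-\alpha_jM^{-1}\nabla f(X^j),\qquad M=M^T\succ0, \tag{1.2}$$

with $f=f_\mu$. Their analysis, however, gives the restricted condition number $(\lambda_n-\lambda_1)/(\lambda_{k+1}-\lambda_k)$, and padding merely replaces one small gap in this ratio by another. This raises a question: *do guard vectors help the wanted eigenvectors in trace-penalty minimization, and can they be combined with a preconditioner?*

Earlier analyses of direct minimization [2, 11] and of preconditioned orbital minimization [6] treat the subspace as a whole, so they depend on the edge gap and do not decide the question. Chen et al. [3] show that, without a preconditioner, leading eigenvectors converge independently of later ones. They assume simple eigenvalues and a step size proportional to the square of the smallest gap. Gao, Li and Lu [4] decouple the columns by changing the iteration. The closest observation is due to Vecharynski, Yang and Pask [12]. They report that their PPCG method, which uses few RR steps, can deteriorate severely if its search directions are not projected against $X$, especially when eigenvalues are multiple. We know of no eigenvector-wise analysis of (1.2).

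We show that guard vectors and a generic preconditioner are incompatible in (1.2). The cause is rotational invariance, so the conclusion extends to a whole class of unconstrained models. Invariance forces every step $\Delta X$ to make $X^TM\Delta X$ symmetric. As a result, a slowly moving guard vector generically makes the block rotate within its own span. The gradient that drives this rotation has a component outside the span, and that component is a residual of the wanted eigenvectors. We also show that a projected preconditioner, of the kind used in [11, 12], removes the coupling. The projection is not new. Our contribution there is a cluster-robust convergence theorem that needs no RR step.

Section 2 contains the lower bounds and Section 3 the projected method. Section 4 compares costs, and Section 5 concludes. Longer proofs are collected in Appendix A.

## 2. Guard Vectors under Preconditioning: Model Analysis.

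### 2.1. Invariant Models and Their Hessians.

Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $A$ for $\lambda_1\le\dots\le\lambda_n$. Put $Q_k=[q_1,\dots,q_k]$, $Q_\perp=[q_{k+1},\dots,q_n]$ and $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Entries of $Z\in\mathbb R^{n\times k}$ refer to this basis: $Z_{al}=q_a^TZe_l$. The letters $V$ and $\Omega$ always denote orthogonal and skew-symmetric $k\times k$ matrices, respectively.

Let $\Pi$ be the orthogonal projector onto the range of $X$, and let $\Pi^\perp=I-\Pi$. We measure the error in the $i$-th eigenvector by

$$\operatorname{err}_i(X)=\|\Pi^\perp q_i\|_2 .$$

A lower bound on this quantity applies to every vector extracted from the range of $X$, including Ritz vectors.

An *invariant model* is a function $f(X)=\frac12\Phi(X^TAX,X^TX)$, where $\Phi$ is smooth on an open set and $\Phi(V^TKV,V^TSV)=\Phi(K,S)$. If $\Phi_1,\Phi_2$ are the symmetric partial gradients of $\Phi$, then

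$$\nabla f(X)=AX\Phi_1+X\Phi_2,\qquad X^T\nabla f(X)\ \text{ is symmetric}. \tag{2.1}$$

The second statement follows from $f(XV)=f(X)$.

We call the model *nondegenerate* if it has a stationary point $\hat X=Q_k\operatorname{diag}(s_1,\dots,s_k)$, with all $s_l>0$, at which

- $\Phi_1\succ0$, and
- the Hessian $H=\nabla^2f(\hat X)$, restricted to $\{Q_kC: C\in\mathbb R^{k\times k}\}$, is positive semidefinite with kernel $\{\hat X\Omega\}$.

The model (1.1) is nondegenerate, with $s_l^2=1-\lambda_l/\mu$ and $\Phi_1=I$. Indeed,

$$f_\mu(X)=\frac1{4\mu}\|W(X)\|_F^2+\text{const},\qquad W(X):=A-\mu I+\mu XX^T, \tag{2.2}$$

so the restricted Hessian form is $\frac\mu2\|Z\hat X^T+\hat XZ^T\|_F^2$. Two further examples, both with $s_l=1$, are orbital minimization [7], $\Phi=\operatorname{tr}((2I-S)K)$ with $\lambda_k<0$, and the penalized Rayleigh quotient $\Phi=\operatorname{tr}(S^{-1}K)+\|S-I\|_F^2$.

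**LEMMA 2.1.** *For a nondegenerate model, $\Phi_1=\operatorname{diag}(\nu_1,\dots,\nu_k)$ at $\hat X$, and $H$ is block diagonal with the following blocks:*

(i) *for each entry $Z_{al}$ with $a>k$, the scalar $\nu_l(\lambda_a-\lambda_l)$;*

(ii) *for each pair $(Z_{lm},Z_{ml})$ with $l<m\le k$, the matrix $h_{lm}(s_m,s_l)^T(s_m,s_l)$, where $h_{lm}>0$;*

(iii) *for $(Z_{11},\dots,Z_{kk})$, a positive definite matrix.*

*For $f_\mu$ we have $\nu_l=1$ and $h_{lm}=\mu$.*

Appendix A.1 contains the proof. The next lemma is the source of the coupling. It uses the condition

$$\operatorname{rank}(Q_\perp^TMQ_k)=k, \tag{2.3}$$

which holds for generic $M$ when $n\ge2k$ and fails for $M=I$.

**LEMMA 2.2.** *Assume (2.3), and let $\hat X^TMZ$ be symmetric. If $Q_\perp^TZe_i=Q_\perp^TMZe_i=0$, then $Ze_i=0$ and $q_i^TMZ=0$.*

*Proof.* The vector $Ze_i$ lies in the range of $Q_k$, so it vanishes by (2.3). Then $s_iZ^TMq_i=Z^TM\hat Xe_i=\hat X^TMZe_i=0$. □

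### 2.2. All Eigenvectors Converge Together.

Let $\operatorname{dist}(X)=\min_V\|X-\hat XV\|_F$. Near the solution set, clearly $\operatorname{err}_i(X)\le C\operatorname{dist}(X)$ for $i\le k$. Guard vectors are useful only if the left side can be much smaller than the right. Our first theorem says that this cannot last.

**THEOREM 2.3.** *Let $f$ be nondegenerate, $2\le k\le n/2$ and $\lambda_k<\lambda_{k+1}$. The following holds for every $M\succ0$ outside the zero set of a nonzero polynomial. Given $0<\underline\alpha\le\bar\alpha$, there are $c,r>0$ such that every run of (1.2) with $\operatorname{dist}(X^0)\le r$ and $\alpha_j\in[\underline\alpha,\bar\alpha]$ satisfies*

$$\max_{0\le j<nk}\operatorname{err}_i(X^j)\ge c\operatorname{dist}(X^0),\qquad i=1,\dots,k. \tag{2.4}$$

*In particular, every run with such step sizes and $\operatorname{dist}(X^j)\to0$ satisfies*

$$\limsup_{j\to\infty}\operatorname{err}_i(X^j)^{1/j}=\limsup_{j\to\infty}\operatorname{dist}(X^j)^{1/j},\qquad i=1,\dots,k.$$

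See Appendix A.2 for the proof. The step sizes may be adaptive and need not decrease $f$, so safeguarded Barzilai-Borwein steps are covered. Since the exceptional set is nowhere dense, the conclusion holds for preconditioners arbitrarily close to any ideal one.

### 2.3. Dependence on the Edge Gap.

The constant in (2.4) depends on the gap. To obtain a uniform statement, fix $A_0$ with

$$\lambda_{k-1}<\lambda_k=\lambda_{k+1}<\lambda_{k+2},\qquad\text{and put}\qquad A_\delta=A_0+\delta\,q_{k+1}q_{k+1}^T .$$

Let $f^\delta$ denote the model for $A_\delta$, and assume that $f^0$ is nondegenerate. Let $X_\phi$ be $\hat X$ with $q_k$ replaced by $\cos\phi\,q_k+\sin\phi\,q_{k+1}$. Then $\mathcal S=\{X_\phi V\}$ is a compact manifold of stationary points of $f^0$. Let $\sigma_{\max}$ be the largest eigenvalue of $M^{-1}\nabla^2f^0$ over $\mathcal S$.

We allow a gradient step to be preceded by a *restart*. This replaces $X$ by some $X'$ such that

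$$f^\delta(X')\le f^\delta(X),\qquad \min_V\|X'V-X\|_F\le C_0\|\nabla f^\delta(X)\|_F,$$

with $C_0$ fixed. Near $\mathcal S$, the RR restart of EigPen with fixed $\mu$ is an example. It does not increase $f_\mu$ [13, Lemma 3.2], and it satisfies $\mu(XX^T-X'X'^T)=\Pi\nabla f_\mu(X)X^\dagger$.

**THEOREM 2.4.** *Let $i<k$. Assume (2.3) and*

$$(q_i^TMq_k)(q_i^TMq_{k+1})\ne0. \tag{2.5}$$

*Let $0<\underline\alpha\le\bar\alpha<2/\sigma_{\max}$ and $0<|\phi_*|<\pi/2$. There are a neighborhood $\mathcal U$ of $X_{\phi_*}$ and constants $c,C,\delta_0,m_0>0$ such that, for all $\delta\in(0,\delta_0]$, $X^0\in\mathcal U$ and $\alpha_j\in[\underline\alpha,\bar\alpha]$, iteration (1.2) for $f^\delta$ satisfies*

$$c\,\delta\,e^{-C\delta j}\le\operatorname{err}_i(X^j)\le C\,\delta\,e^{-c\delta j}\qquad\text{for } j\ge C/\delta. \tag{2.6}$$

*If restarts are inserted more than $m_0$ steps apart, then (2.6) still holds at every such $j$ for which the last $m_0$ steps contain no restart.*

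**COROLLARY 2.5.** *In this setting, without restarts, there are $c',C'>0$ such that for all large $j$*

$$c'/j\le\sup_{0<\delta\le\delta_0}\operatorname{err}_i(X^j)\le C'/j .$$

Both statements are proved in Appendix A.3. The distance from $\lambda_i$ to the eigenvalues outside the block stays bounded below as $\delta\to0$. Nevertheless, the error in $q_i$ is still of order $\delta$ after order $1/\delta$ steps.

### 2.4. Accelerated Methods.

One may hope that momentum removes the obstruction. Consider any sequence of the form

$$X^m=X^0-\sum_{l<m}\beta_{ml}M^{-1}\nabla f_\mu(X^l),\qquad |\beta_{ml}|\le B, \tag{2.7}$$

where the scalars may be chosen adaptively. As long as their coefficients stay bounded, this includes Barzilai-Borwein, heavy-ball, nonlinear conjugate gradient, and L-BFGS initialized with a multiple of $M^{-1}$.

**THEOREM 2.6.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $j\ge1$, $k=j+2$, $n=2k$, $\mu=4$ and $0<\eta\le\eta_0$. There exist $A$, $M$ and $E\in\mathbb R^{n\times k}$ with*

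$$\lambda_1=1,\quad 2<\lambda_2\le\lambda_k<3=\lambda_{k+1}=\lambda_n,\quad\|M-A\|_2=\eta,\quad\|E\|_F=1,$$

*such that, for every $B$ and all sufficiently small $t>0$, every sequence (2.7) with $X^0=\hat X+tE$ satisfies*

$$\operatorname{err}_1(X^j)\ge c\,\eta^2t/j^2 .$$

The proof, in Appendix A.4, adapts the Chebyshev-node argument familiar from lower bounds for linear equations [8]. We also show there that the exponent 2 is sharp.

## 3. Algorithmic Framework.

The coupling arises because $M^{-1}$ mixes the range of $X$ with its complement. We therefore replace it by

$$\mathcal T(X)=\Pi^\perp M^{-1}\Pi^\perp+\tau\Pi,\qquad\tau>0,$$

and iterate $X^{j+1}=X^j-\alpha_j\mathcal T(X^j)\nabla f_\mu(X^j)$.

**Algorithm 1:** Trace-penalty minimization with a projected preconditioner

1. Choose $X$, $\mu$, $M$ and $\tau$. Repeat steps 2–4 for $j=0,1,\dots$
2. Form $S=X^TX$, its Cholesky factor, and $G=AX+\mu X(S-I)$.
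3. Compute $G_1=XS^{-1}X^TG$ and $Y=M^{-1}(G-G_1)$.
4. Set $X\leftarrow X-\alpha_j(Y-XS^{-1}X^TY+\tau G_1)$.
5. After the last iteration, perform one RR step.

We assume $A\succ0$, which can be arranged by a shift.

**THEOREM 3.1.** *Let $A\succ0$, $k<n$, $\mu>\lambda_k$, $A\preceq M\preceq\kappa A$ and $\frac1{2\kappa\mu}\le\tau\le\frac1{2\mu}$. Let $i\le k$ and*

$$0<\gamma\le1-\frac{\lambda_i}{\min(\mu,\lambda_{k+1})}.$$

*There are $\epsilon,C>0$, depending only on $\lambda_1,\mu,\kappa,\gamma$ and a positive lower bound for $\mu-\lambda_k$, with the following property. If $f_\mu(X^0)\le\min f_\mu+\epsilon^2$ and $0<\alpha_j\le1$, then Algorithm 1 is well defined, $f_\mu(X^j)$ is nonincreasing, and*

$$\operatorname{err}_i(X^j)\le C\,\|A^{1/2}W(X^0)q_i\|_2\prod_{l<j}\Big(1-\frac{\alpha_l\gamma}{3\kappa}\Big). \tag{3.1}$$

Appendix A.5 gives the proof. The constants do not involve $n$, $k$, $\lambda_n$ or $\lambda_{k+1}-\lambda_k$, and the last of these may be zero. For $f_\mu$ with $A_0\succ0$, the sublevel set contains the starting points of Theorem 2.4 once $\mathcal U$ and $\delta_0$ are small. It also contains those of Theorem 2.6 for small $t$.

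Now take $M=\tau^{-1}I$, with $\tau^{-1}=\max(\lambda_n,2\mu)$ and $\kappa=1/(\tau\lambda_1)$. Then $\mathcal T=\tau I$, and Algorithm 1 is the plain gradient method. Theorem 3.1 thus also shows that guard vectors do work in the absence of a preconditioner.

## 4. Cost Analysis and Comparison.

Compared with (1.2), an iteration of Algorithm 1 needs four more matrix products of cost $O(nk^2)$ and one $k\times k$ Cholesky factorization with the associated solves. It needs no further application of $A$ or $M^{-1}$, and no dense eigenvalue computation. Table 1 lists the number of iterations needed to bring a wanted eigenvector to accuracy $tol$. Each entry is the worst case over the edge gap, in the local setting of the result cited.

TABLE 1. *Iteration counts for a wanted eigenvector.*

| Method | Iterations | Result |
|---|---|---|
| Gradient, no preconditioner | $O\big(\frac{\max(\lambda_n,\mu)}{\gamma\lambda_1}\log\frac1{tol}\big)$ | Theorem 3.1 |
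| Gradient, generic $M$ | $\Theta(1/tol)$ | Corollary 2.5 |
| Any method (2.7), relative accuracy | $\Omega(\eta/\sqrt{tol})$ | Theorem 2.6 |
| Algorithm 1 | $O\big(\frac\kappa\gamma\log\frac1{tol}\big)$ | Theorem 3.1 |

The constants in the lower bounds deteriorate as $M$ approaches a matrix that commutes with $A$. The effect may therefore be invisible at a loose tolerance with a very accurate preconditioner. We report no numerical experiments.

## 5. Conclusion.

Guard vectors and preconditioners are usually treated as independent ways to accelerate an eigensolver. In gradient methods on nondegenerate invariant models they are not independent: a generic preconditioner ties each eigenvector to the slowest one in the block. For trace-penalty minimization, two projections per step undo this, and no RR step is needed.

All our results are local. We have not proved a global rate for Algorithm 1, and our lower bounds do not cover frequent RR restarts or a changing penalty parameter.

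## Appendix A. Proofs of technical results.

### A.1. Proof of Lemma 2.1.

At $\hat X$ both arguments of $\Phi$ are diagonal. Invariance under diagonal sign matrices then makes $\Phi_1$ and $\Phi_2$ diagonal, and stationarity gives $\Phi_2=-\Lambda_k\Phi_1$.

For $a\le n$, consider the map that changes the sign of row $a$ of $X$ and, if $a\le k$, also of column $a$. It is orthogonal, preserves $f$ and fixes $\hat X$, so it commutes with $H$. The joint eigenspaces of these maps are the listed blocks.

For $a>k$,

$$f(\hat X+tq_ae_l^T)=f(\hat X)+\tfrac12t^2\nu_l(\lambda_a-\lambda_l)+O(t^4),$$

which gives (i). Parts (ii) and (iii) follow from nondegeneracy, since $\hat X(e_le_m^T-e_me_l^T)$ has $(Z_{lm},Z_{ml})=(s_l,-s_m)$. The values for $f_\mu$ follow from the Hessian form stated after (2.2). □

### A.2. Proof of Theorem 2.3.

We use the eigenvector test for observability [5]. Fix $i\le k$.

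*Step 1: a generic condition.* Let $H'$ be the principal submatrix of $H$ for the entries of $Z$ outside row $i$ and column $i$. In the eigenbasis, let $M'$ be $M$ without its $i$-th row and column, and let $w$ be its $i$-th column without the diagonal entry. Call $M$ *good* if

$$H'Z'=\sigma M'Z',\quad\sigma\ne0,\quad w^TZ'=0\quad\Longrightarrow\quad Z'=0. \tag{A.1}$$

The operator $L'=M'^{-1}H'$ is diagonalizable. The kernel of the map $Z'\mapsto(w^TL'^rZ')_{r=1}^{nk}$ is $L'$-invariant and contains $\ker L'$. Hence (A.1) holds exactly when this map has its largest possible rank, namely $\operatorname{rank}H'$. Its minors are rational in $M$. So if one good $M$ exists, all $M$ outside the zero set of a nonzero polynomial are good.

Take $M'=\operatorname{diag}(1/t_a)$ with $t_a>0$, let $w$ have no zero entry, and make $M_{ii}$ large enough that $M\succ0$. By Lemma 2.1, $L'$ splits over the following groups of entries.

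- Each row $a>k$ has the eigenvalues $t_a\nu_l(\lambda_a-\lambda_l)$.
- Each pair has the nonzero eigenvalue $\ell_{lm}(t)=h_{lm}(s_m^2t_l+s_l^2t_m)$.
- The diagonal has the eigenvalues of $\operatorname{diag}(t_l)H_d$, for some $H_d\succ0$.

For generic $t$, different groups share no nonzero eigenvalue. Indeed, a variable $t_a$ with $a>k$ occurs in only one group, and the linear forms $\ell_{lm}$ are distinct. Moreover, the polynomial $\det(\operatorname{diag}(t_l)H_d-\ell_{lm}(t)I)$ is nonzero at any real $t$ without zero entries at which $\ell_{lm}(t)=0$.

An eigenvector with $\sigma\ne0$ is therefore supported in one group. Each of its columns has at most one nonzero entry, so $w^TZ'\neq0$. Thus this $M$ is good. From now on, let $M$ satisfy (2.3) and be good for every $i$.

*Step 2: no mode is invisible.* Suppose $HZ=\sigma MZ$, with $\sigma\ne0$ and $Q_\perp^TZe_i=0$. We show that $Z=0$.

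Since $MZ$ is orthogonal to every $\hat X\Omega\in\ker H$, the matrix $\hat X^TMZ$ is symmetric. Lemma 2.1(i) gives $Q_\perp^TMZe_i=\sigma^{-1}Q_\perp^T(HZ)e_i=0$. By Lemma 2.2, $Ze_i=0$ and $q_i^TMZ=0$. Hence, for $l\ne i$, Lemma 2.1(ii) gives

$$0=(HZ)_{il}=h_{il}s_l^2Z_{il}.$$

So row $i$ and column $i$ of $Z$ vanish. The remaining entries satisfy the left side of (A.1), and therefore $Z=0$.

*Step 3: the iteration.* Let $L=M^{-1}H$. Because $\lambda_k<\lambda_{k+1}$, its range $\mathcal R$ is the orthogonal complement of $\{\hat X\Omega\}$ in the inner product $\operatorname{tr}(Y^TMZ)$. The seminorm

$$E\mapsto\max_{0\le r<nk}\|Q_\perp^T(L^rE)e_i\|_2$$

is a norm on $\mathcal R$. Otherwise its null space, which is $L$-invariant, would contain an eigenvector excluded by Step 2.

Multiplying all iterates by one $V$ changes neither the iteration nor the errors. We may thus assume that $\hat X$ is the point of $\{\hat XV\}$ nearest to $X^0$ in the above inner product. Then $E=X^0-\hat X\in\mathcal R$, and for $j<nk$,

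$$X^j=\hat X+p_j(L)E+O(\|E\|^2),\qquad p_j(\sigma)=\prod_{l<j}(1-\alpha_l\sigma).$$

For $X=\hat X+F$ we have $s_i\Pi^\perp q_i=-\Pi^\perp Fe_i$, so

$$\operatorname{err}_i(\hat X+F)=s_i^{-1}\|Q_\perp^TFe_i\|_2+O(\|F\|^2). \tag{A.2}$$

Each monomial $\sigma^r$ with $r<nk$ is a combination of $p_0,\dots,p_{nk-1}$, with coefficients bounded uniformly over $\alpha_l\in[\underline\alpha,\bar\alpha]$. Therefore

$$\max_{j<nk}\operatorname{err}_i(X^j)\ge c\|E\|-O(\|E\|^2),$$

which proves (2.4). Applying (2.4) to each tail of a convergent run, together with $\operatorname{err}_i\le C\operatorname{dist}$, gives the equality of the rates. □

### A.3. Proof of Theorem 2.4 and Corollary 2.5.

We measure $n\times k$ matrices in the norm $\|Z\|=(\operatorname{tr}Z^TMZ)^{1/2}$. Constants are independent of $\delta$, $j$, $X^0$ and the step sizes. We write $a\asymp b$ if $cb\le a\le Cb$.

By Lemma 2.1 and symmetry, at every point of $\mathcal S$ the Hessian of $f^0$ is positive semidefinite, and its kernel is the tangent space. For $X$ in a thin tube around $\mathcal S$, let $\bar X=X_\phi V$ be the nearest point of $\mathcal S$, with $|\phi|\le\pi/2$, and let $d=\|X-\bar X\|$. Modulo $\pi$, the angle $\phi$ is a smooth function of $X$. If $f_*$ is the value of $f^0$ on $\mathcal S$, then $f^0-f_*\asymp d^2$ and $\|\nabla f^0\|\asymp d$.

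*Step 1: one step.* Put $v=X^Tq_{k+1}=s_k\sin\phi\,V^Te_k+O(d)$. Since $X^TA_\delta X=X^TA_0X+\delta vv^T$,

$$f^\delta-f_*=f^0-f_*+\tfrac\delta2v^T\big(V^T\operatorname{diag}(\nu_l)V+O(d+\delta)\big)v\asymp d^2+\delta\sin^2\phi, \tag{A.3}$$

$$\nabla f^\delta=\nabla f^0+O\big(\delta(d+|\sin\phi|)\big). \tag{A.4}$$

Rotating $X$ in the $(q_k,q_{k+1})$-plane leaves $f^0$ unchanged. The derivative of $f^\delta$ along this rotation is

$$\delta\,v^T\Phi_1X^Tq_k=\delta\big(\nu_ks_k^2\sin\phi\cos\phi+O(d+\delta|\phi|)\big).$$

For $|\phi|\le\phi_1<\pi/2$ this gives $\|\nabla f^\delta\|\ge c\delta|\phi|-C\delta d$, while (A.4) gives $\|\nabla f^\delta\|\ge cd-C\delta|\phi|$. For small $\delta$ these combine to

$$\|\nabla f^\delta\|\asymp d+\delta|\phi|\qquad(|\phi|\le\phi_1). \tag{A.5}$$

Because $\bar\alpha\sigma_{\max}<2$, the operator $I-\alpha_jM^{-1}\nabla^2f^0(\bar X)$ is a uniform contraction on the normal space at $\bar X$. By Taylor's theorem and (A.4), there is $\rho<1$ such that a gradient step $X\mapsto X^+$ satisfies

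$$d^+\le\rho d+C\delta|\sin\phi|,\qquad\|X^+-X\|\le C(d+\delta|\sin\phi|), \tag{A.6}$$

and it decreases $f^\delta$ by at least $c\|\nabla f^\delta(X)\|^2$.

By invariance we may take $V=I$ in the definition of a restart. A step that begins with a restart then satisfies (A.6) with $\rho$ replaced by a constant, and it does not increase $f^\delta$. Fix $\rho_1\in(\rho,1)$. If $m_0$ is large, the product of these factors over any $m$ consecutive steps is at most $C\rho_1^m$. The constant $C$ is unaffected by any further increase of $m_0$.

*Step 2: the slow motion.* By (A.6),

$$d_j\le C(\rho_1^jd_0+\delta). \tag{A.7}$$

The iterates therefore stay in the tube when $\mathcal U$ and $\delta_0$ are small. Let $j_0=\lceil\delta^{-1/2}\rceil$. Then $d_j=O(\delta)$ for $j\ge j_0$, and $|\phi_{j_0}-\phi_0|\le C(d_0+\delta^{1/2})$. So $\phi_{j_0}$ is close to $\phi_*$.

For $j\ge j_0$, formula (A.3) reads $f^\delta-f_*=\frac12\nu_ks_k^2\delta\sin^2\phi_j+O(\delta^2)$. Since $f^\delta$ does not increase, $\sin^2\phi_j\le\sin^2\phi_{j_0}+O(\delta)$. Hence $|\phi_j|\le\phi_1$ for a fixed $\phi_1<\pi/2$.

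Since $d_{j_0}=O(\delta)$ and $|\phi_{j_0}|\ge c$, unrolling (A.6) gives

$$d_j\le C\delta\sum_{l=j_0}^j\rho_1^{\,j-l}|\phi_l|.$$

Suppose that $|\phi_{l+1}|\ge\rho_1^{1/2}|\phi_l|$ for $j_0\le l<j$. Then the last bound and (A.6) yield

$$d_j\le C\delta|\phi_j|,\qquad|\phi_{j+1}-\phi_j|\le C\delta|\phi_j|. \tag{A.8}$$

For small $\delta$ this extends the supposition to $l=j$. By induction, (A.8) holds for all $j\ge j_0$.

Consequently $\|\nabla f^\delta(X^j)\|\asymp\delta|\phi_j|$ and $f^\delta(X^j)-f_*\asymp\delta\phi_j^2$. Each step without a restart thus multiplies $f^\delta-f_*$ by at most $1-c\delta$. Together with (A.8), this gives

$$c\,\delta e^{-C\delta j}\le\|\nabla f^\delta(X^j)\|\asymp\delta|\phi_j|\le C\delta e^{-c\delta j}\qquad(j\ge j_0). \tag{A.9}$$

*Step 3: the direction of motion.* Let $G_j=M^{-1}\nabla f^\delta(X^j)$, and let $N_j$ be its normal component at $\bar X^j$. For $j\ge j_0$, a step without a restart satisfies

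$$G_{j+1}=\big(I-\alpha_jM^{-1}\nabla^2f^0(\bar X^j)\big)G_j+O(\delta\|G_j\|).$$

Consecutive normal spaces differ by $O(\delta)$, so $\|N_{j+1}\|\le\rho\|N_j\|+C\delta\|G_j\|$. The ratio $r_j=\|N_j\|/(\delta|\phi_j|)$ is always $O(1)$. By (A.8), on such steps $r_{j+1}\le\rho_1r_j+C\delta$. After $m_0$ of them, $r_j=O(\rho_1^{m_0}+\delta)$.

By (2.1), $G_j$ is orthogonal to every $X^j\Omega$. Up to sign, $\mathcal S$ has exactly one unit tangent vector $Z(\bar X)$ orthogonal to every $\bar X\Omega$. Therefore

$$G_j/\|G_j\|=\pm Z(\bar X^j)+O(\rho_1^{m_0}+\delta). \tag{A.10}$$

*Step 4: the wanted eigenvector.* Write $q_i=Xu+\xi$ with $\xi=\Pi^\perp q_i$. Formula (2.1) gives the exact identity

$$\Pi^\perp\nabla f^\delta(X)\Phi_1^{-1}u=\Pi^\perp A_\delta(q_i-\xi)=-\Pi^\perp(A_\delta-\lambda_iI)\xi .$$

In the tube, $A_\delta-\lambda_iI$ is uniformly positive definite on the range of $\Pi^\perp$. So $\operatorname{err}_i(X^j)\asymp\|\Pi^\perp MG_j\Phi_1^{-1}u\|_2$.

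Up to a rotation $V$, which does not affect this quantity, $X^j=\hat X+O(\delta+|\phi_j|)$. At $\hat X$ we have $\Phi_1^{-1}u=e_i/(\nu_is_i)$. With $Z=Z(\hat X)$, (A.10) now gives

$$\frac{\|\Pi^\perp MG_j\Phi_1^{-1}u\|_2}{\|G_j\|}=\frac{\|Q_\perp^TMZe_i\|_2}{\nu_is_i}+O(\rho_1^{m_0}+\delta+|\phi_j|). \tag{A.11}$$

We claim that $Q_\perp^TMZe_i\ne0$. After rescaling, $Z=q_{k+1}e_k^T+\hat X\Omega$, and $\hat X^TMZ$ is symmetric. Since $i<k$, we have $Q_\perp^TZe_i=0$. If the claim failed, Lemma 2.2 would give $q_i^TMZ=0$. With $a=\hat X^TMq_i$, we would then obtain

$$0=q_i^TMZa=(q_i^TMq_{k+1})a_k+a^T\Omega a=s_k(q_i^TMq_{k+1})(q_i^TMq_k),$$

contrary to (2.5).

Choose $m_0$ large, then $\delta_0$ small, and take $j\ge C/\delta$ with $C$ large. By (A.9), the remainder in (A.11) is then less than half of the leading term. Hence $\operatorname{err}_i(X^j)\asymp\|G_j\|$, and (A.9) proves (2.6).

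For the lower bound in the corollary, take $\delta=C/j$ in (2.6). The upper bound follows from (2.6) when $\delta\ge C/j$. When $\delta<C/j$ it follows from (A.7), because $q_i$ lies in the range of $\bar X^j$ and so $\operatorname{err}_i(X^j)\le Cd_j$. □

### A.4. Proof of Theorem 2.6.

Let $\lambda_l=3-\delta_l$ for $2\le l\le k$, with $\delta_l$ to be chosen, and put

$$M=A+\eta\sum_{l=1}^k(q_lq_{k+l}^T+q_{k+l}q_l^T).$$

Here $s_1^2=3/4$ and $s_l^2=(1+\delta_l)/4$. For each $l\ge2$, the entries

$$a=(a_1,a_2,a_3,a_4)=(Z_{k+1,l},\,Z_{1l},\,Z_{l1},\,Z_{k+l,1})$$

span a subspace that is invariant under both $H$ and $M$. By Lemma 2.1, on this subspace the equation $HZ=\sigma MZ$ reads

$$\begin{aligned}\delta_la_1&=\sigma(3a_1+\eta a_2),&4s_l(s_la_2+s_1a_3)&=\sigma(\eta a_1+a_2),\\2a_4&=\sigma(\eta a_3+3a_4),&4s_1(s_la_2+s_1a_3)&=\sigma((3-\delta_l)a_3+\eta a_4).\end{aligned}$$

Set $a=(1,\eta x,\eta y,\sigma\eta^2z)$ and $\delta_l=\sigma(3+\eta^2x)$. The four equations hold provided that

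$$4s_l(s_lx+s_1y)=\sigma(1+x),\qquad s_1(1+x)=s_l\big((3-\delta_l)y+\sigma\eta^2z\big),\qquad2z=y+3\sigma z .$$

At $\sigma=\eta=0$ this is a nonsingular linear system, with solution $(x,y,z)=(-\frac12,\frac{\sqrt3}6,\frac{\sqrt3}{12})$. The implicit function theorem gives absolute constants $\sigma_*,\eta_0>0$ such that, for $0<\sigma\le\sigma_*$ and $0<\eta\le\eta_0$, there is a solution with $0<\delta_l<1$, $z\ge1/10$ and $\|a\|_2\le2$.

Thus, by the choice of $\delta_l$, we can give $L=M^{-1}H$ any eigenvalue $\sigma\in(0,\sigma_*]$ in the $l$-th subspace. Its unit eigenvector satisfies $|Z_{k+l,1}|\ge\sigma\eta^2/20$.

Let $N=j+1=k-1$ and $\sigma_m=\sigma_*\sin^2\frac{m\pi}{2N}$ for $0\le m\le N$. Assign $\sigma_1,\dots,\sigma_N$ to the $N$ subspaces, labelled so that the $\lambda_l$ are ordered, and call the unit eigenvectors $Z_1,\dots,Z_N$. They have disjoint supports.

Let $\omega_m$ be the derivative at $0$ of the $m$-th Lagrange basis polynomial for these nodes. Its sign is $(-1)^{m-1}$. The Chebyshev polynomial $T_N(1-2\sigma/\sigma_*)$ equals $(-1)^m$ at $\sigma_m$, and differentiating it at $0$ gives $\sum_{m=0}^N|\omega_m|=2N^2/\sigma_*$. Define

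$$\omega=\sum_{m=1}^N|\omega_m|,\qquad c_m=(|\omega_m|/\omega)^{1/2},\qquad E=\sum_{m=1}^Nc_mZ_m .$$

If $p$ has degree at most $j$ and $p(0)=1$, then differentiating $\sigma p(\sigma)$ at $0$ gives $\sum_{m\ge1}\omega_m\sigma_mp(\sigma_m)=1$. By the Cauchy-Schwarz inequality,

$$\|Q_\perp^T(p(L)E)e_1\|_2\ge\frac{\eta^2}{20}\Big(\sum_{m\ge1}c_m^2\sigma_m^2p(\sigma_m)^2\Big)^{1/2}\ge\frac{\eta^2}{20\,\omega}\ge\frac{\sigma_*\eta^2}{40N^2}.$$

Induction in (2.7) shows that $X^j=\hat X+t\,p(L)E+O(t^2)$ for such a polynomial $p$, uniformly over $|\beta_{ml}|\le B$. Now (A.2) completes the proof. □

*Sharpness of the exponent.* By Lemma 2.1(i), $\|Q_\perp^TFe_i\|_2\le\|HF\|_F/(\lambda_{k+1}-\lambda_i)$ for every $F$. If the spectrum of $L$ lies in $[0,\bar\sigma]$, take

$$p(\sigma)=\frac{\bar\sigma\,\big(1-T_N(1-2\sigma/\bar\sigma)\big)}{2N^2\sigma}.$$

This polynomial can be realized by (2.7), and $|\sigma p(\sigma)|\le\bar\sigma/N^2$ on $[0,\bar\sigma]$. The term of first order in $t$ is then $O(t/j^2)$.

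### A.5. Proof of Theorem 3.1.

Constants depend only on the parameters listed in the theorem, and $\epsilon$ is taken sufficiently small. Let $f_\mu(X)\le\min f_\mu+\epsilon^2$. Write $W=W(X)$, $P=\mu XX^T$ and $G=\nabla f_\mu(X)=WX$.

By (2.2) and the Eckart-Young theorem (compare [13, Theorem 2.1]), the minimum of $\|W\|_F^2$ over $\operatorname{rank}X\le r$ is $w_r:=\sum_{a>r}(\lambda_a-\mu)^2$, for each $r\le k$. In particular, $\|W\|_F^2\le w_k+4\mu\epsilon^2$.

*Step 1: bounds on the sublevel set.* Let $x=Xu$ for a unit vector $u$. The matrix $X(I-uu^T)$ has rank less than $k$, so $\|W-\mu xx^T\|_F^2\ge w_k+(\mu-\lambda_k)^2$. Expanding, and using $\|X^Tx\|_2\ge\|x\|_2^2$, we get

$$2x^TAx+\mu\|x\|_2^4-2\mu\|x\|_2^2+(\mu-\lambda_k)^2/\mu\le4\epsilon^2 .$$

Hence $\sigma_{\min}(X)\ge c$ and $\|A^{1/2}X\|_2\le C$. It follows that $A^{1/2}\Pi A^{1/2}$, $A^{1/2}PA^{1/2}$ and $A^{\pm1/2}\Pi^\perp A^{\mp1/2}$ all have spectral norm $O(1)$.

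Let $\zeta_1\le\dots\le\zeta_n$ be the eigenvalues of $W$, and let $m\ge k$ be the number of eigenvalues of $A$ below $\mu$. Since $P\succeq0$ has rank $k$, interlacing gives

$$\zeta_a^2\ge(\lambda_{a+k}-\mu)^2\quad(a\le m-k),\qquad\zeta_a^2\ge(\lambda_a-\mu)^2\quad(a>m).$$

These lower bounds sum to $w_k$, so $\zeta_1^2\le\max(\mu-\lambda_{k+1},0)^2+4\mu\epsilon^2$. Put $A_\perp=\Pi^\perp A\Pi^\perp$. Since $\Pi^\perp W\Pi^\perp=A_\perp-\mu\Pi^\perp$,

$$A_\perp\succeq\big(\min(\mu,\lambda_{k+1})-O(\epsilon)\big)\Pi^\perp. \tag{A.12}$$

The second derivative of $f_\mu$ in a direction $Z$ is

$$\operatorname{tr}(Z^TWZ)+\mu\|ZX^T\|_F^2+\mu\operatorname{tr}\big((X^TZ)^2\big). \tag{A.13}$$

It is $O(\|A^{1/2}Z\|_F^2)$ wherever $\|X\|_2=O(1)$. Move from $X$ in the direction $-A^{-1}G$ by a distance $\epsilon$ in the norm $\|A^{1/2}\cdot\|_F$. The objective cannot fall by more than $\epsilon^2$, so

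$$\|A^{-1/2}G\|_F=O(\epsilon). \tag{A.14}$$

*Step 2: the preconditioner.* Write $B\approx B'$ if $\|A^{-1/2}(B-B')A^{-1/2}\|_2=O(\epsilon)$. From $W\Pi=G(X^TX)^{-1}X^T$ and (A.14) we obtain

$$W\approx A_\perp-\mu\Pi^\perp,\qquad A\approx A_\perp+(\mu\Pi-P). \tag{A.15}$$

The last matrix is therefore positive definite, and it is block diagonal. Thus $\mu\Pi-P\succeq0$, which means $\|X\|_2\le1$. It also follows that $A_\perp\preceq(1+O(\epsilon))A$.

Let $D=A_\perp+2\mu\Pi$. Then $cA\preceq D\preceq CA$. For $y$ in the range of $\Pi^\perp$, use $y^TA^{-1}y=\max_z(2y^Tz-z^TAz)$. Restricting $z$ to that range gives $y^TA^{-1}y\ge y^TD^{-1}y$. The bound on $A_\perp$ gives $y^TA^{-1}y\le(1+O(\epsilon))y^TD^{-1}y$. With the assumptions on $M$ and $\tau$, we conclude that

$$\kappa^{-1}D^{-1}\preceq\mathcal T\preceq(1+O(\epsilon))D^{-1}. \tag{A.16}$$

*Step 3: descent.* Let $Z=\mathcal TG$ and $X^+=X-\alpha Z$, with $0<\alpha\le1$. Then $\|A^{1/2}Z\|_F=O(\epsilon)$. By (A.15) and $\|X\|_2\le1$, along the segment from $X$ to $X^+$ the second derivative (A.13) is at most

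$$(1+O(\epsilon))\operatorname{tr}(Z^TDZ)\le(1+O(\epsilon))\operatorname{tr}(G^T\mathcal TG).$$

Hence $f_\mu(X^+)\le f_\mu(X)$, and all iterates stay in the sublevel set.

*Step 4: a closed recursion.* Put $b=\mu-\lambda_i$ and $y=Wq_i=Pq_i-bq_i$. Then

$$\Pi^\perp q_i=-\Pi^\perp y/b,\qquad WPq_i=(W+bI)y,\qquad G^Tq_i=X^Ty .$$

Also $P^+-P=-\alpha\mathcal TWP-\alpha\mu X^+G^T\mathcal T$ and $\mathcal T=\tau I+\Pi^\perp(M^{-1}-\tau I)\Pi^\perp$. Applying $P^+-P$ to $q_i$ gives the exact identity

$$y^+=y-\alpha\mathcal T(W+bI)y-\alpha\tau\mu X^+X^Ty+\frac{\alpha\mu}bX^+G^T\Pi^\perp(M^{-1}-\tau I)\Pi^\perp y .$$

Every term is linear in $y$. This is where the projection is used: with $M^{-1}$ in place of $\mathcal T$, the recursion would contain the forcing term $-\alpha\mu X^+G^TM^{-1}q_i$.

Using (A.14), (A.15) and $\tau P=\mathcal TP$, we find

$$y^+=(I-\alpha\mathcal TK)y+r,\qquad K=A_\perp-\lambda_i\Pi^\perp+b\Pi+P,\qquad\|A^{1/2}r\|_2=O(\alpha\epsilon)\|A^{1/2}y\|_2 .$$

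By (A.12), $b\ge\gamma\mu$ and $0\preceq P\preceq\mu\Pi$, we have $\frac\gamma2D\preceq K\preceq D$. The operator $\mathcal TK$ is self-adjoint for the norm $\|y\|_K=(y^TKy)^{1/2}$. By (A.16), its eigenvalues lie in $[\frac\gamma{2\kappa},1+O(\epsilon)]$. Therefore $\|I-\alpha\mathcal TK\|_K\le1-\frac{\alpha\gamma}{2\kappa}$.

Finally, $\|A^{1/2}(X^+-X)\|_F=O(\alpha\epsilon)$. So $A^{1/2}\Pi A^{1/2}$ and $A^{1/2}PA^{1/2}$ change by $O(\alpha\epsilon)$ in one step, and $K^+\preceq(1+O(\alpha\epsilon))K$. Altogether,

$$\|y^+\|_{K^+}\le\Big(1-\frac{\alpha\gamma}{2\kappa}+O(\alpha\epsilon)\Big)\|y\|_K\le\Big(1-\frac{\alpha\gamma}{3\kappa}\Big)\|y\|_K .$$

Since $cA\preceq K\preceq CA$ and $\operatorname{err}_i(X)\le\|y\|_2/b$, this proves (3.1). □
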